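# Rejecting disturbances in integrator chains with unknown analytic dynamics: The exact input-delay limit of linear control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictors need a model, whereas disturbance-rejection controllers are meant to work without one. This paper determines how long an input delay a *linear* controller can compensate when the model is unknown. The plant is the scalar system $y^{(n)}=f(t,y,\dots,y^{(n-1)},u(t-h))+d(t)$, with known $n$ and $h$. The unknown $f$ and $d$ obey given analytic derivative bounds. In addition, $f$ vanishes at the origin, grows at most linearly, and has an input derivative bounded away from zero. It is proved that one linear controller can give the whole class semiglobal exponential stability and an arbitrarily small disturbance gain if and only if $h<h^*$. The limit $h^*$ is explicit and depends only on the bounds for the linearization at the origin. For closed, shift-invariant subfamilies with no linear member, practical regulation by a linear controller is possible for every delay. The controller is periodic and is built from high-order observers. The results are existence theorems, and the controller gains are not estimated.

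## 1. Introduction

This paper studies the control of the system

$$
\begin{aligned}
&\dot x_i(t)=x_{i+1}(t),\qquad 1\le i<n,\\
&\dot x_n(t)=f\big(t,x(t),w(t)\big)+d(t),\qquad w(t)\triangleq u(t-h),\\
&y(t)=x_1(t)+\nu(t),
\end{aligned}\tag{1}
$$

where $x(t)\in\mathbb R^n$ is the state; $u(t)\in\mathbb R$ the control, with $u=0$ for $t<0$; $h>0$ a known delay; $y$ the measured output; $\nu$ a measurement noise; $d$ an unknown disturbance; and $f$ an unknown function.

Without delay, (1) is the basic plant of active disturbance rejection control. An observer estimates the unknown terms as one total disturbance, and the controller cancels it (Han, 2009; Freidovich and Khalil, 2008). With delay, that disturbance has to be predicted. For a known LTI plant and an exogenous disturbance, predictors were given by Léchappé et al. (2015), Sanz et al. (2016) and Furtat et al. (2018). Castillo and Garcia (2021), the starting point of this paper, showed that a high-order observer produces the prediction directly when the disturbance is smooth and the control is piecewise constant.

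These two hypotheses conflict once the disturbance includes unknown dynamics. Every jump of the control then destroys its smoothness, and its future depends on the control that is being computed. Nonlinear predictors compensate long delays, but they start from a model (Karafyllis and Krstic, 2011; Bhan et al., 2024). Identification-based designs assume finitely many unknown parameters (Zhao et al., 2026). Observer-based designs for uncertain plants with delay are also available (Xia et al., 2007; Ran et al., 2020; Sanz et al., 2020). To the author's knowledge, the largest delay that can be handled has not been determined.

This paper determines it for linear controllers, time-varying and infinite-dimensional ones included. The functions $f$ and $d$ are assumed to obey analytic derivative bounds, with $f$ of at most linear growth and $\partial f/\partial w$ bounded away from zero. Suppose that, at the origin, $f=0$, $|\partial f/\partial x_i|\le L_i$ with $L_1>0$, and $0<\underline b\le\partial f/\partial w\le\bar b$. Then semiglobal exponential stabilization with an arbitrarily small disturbance gain is possible if and only if

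$$
h<\frac1\lambda\log\frac{\sqrt{\bar b}+\sqrt{\underline b}}{\sqrt{\bar b}-\sqrt{\underline b}},
\qquad\text{where }\ \lambda^n=\sum_{i=1}^nL_i\lambda^{i-1},\ \ \lambda>0. \tag{2}
$$

Theorem 2 proves this for any compact set of nonzero gains, so the control direction may also be unknown. The size of the nonlinearity does not enter (2). In fact, the limit is caused by the linear plants alone. Theorem 3 shows that, on a closed and shift-invariant subfamily without them, a linear controller achieves any prescribed ultimate accuracy for *every* delay.

Several earlier ideas are used. Linear periodic controllers that probe the plant in proportion to measured signals, and invert its gain by a polynomial, are due to Miller (2003), for delay-free linear plants. The predictor rests on the expansion of Fliess (1981) and on the universal inputs of Sussmann (1979). The main new step is Lemma 4, in which a linear controller evaluates a nonlinear control law by means of the unknown nonlinearity of the plant itself. It is related to the approximation theorem for non-polynomial activation functions of Leshno et al. (1993). Here, however, the activation is unknown and the same weights must serve the whole family.

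Section 2 states the assumptions. Section 3 constructs a predictor that needs no model. Section 4 builds the controller and proves the main theorems. Section 5 compares them with time-invariant control, and Section 6 concludes.

## 2. Preliminaries

The following data are fixed: constants $M,\Omega,L_1>0$ and $L_2,\dots,L_n\ge0$; a nondecreasing function $c:[0,\infty)\to[1,\infty)$; and a nonempty compact set $\Sigma\subset\mathbb R\setminus\{0\}$. With $\lambda$ as in (2), states are measured by

$$
|x|\triangleq\sum_{i=1}^n\pi_i|x_i|,\qquad \pi_i\triangleq\sum_{j\le i}L_j\lambda^{j-i-1}>0 .
$$

Note that $\pi_n=1$ and $\lambda\pi_i=\pi_{i-1}+L_i$, with $\pi_0=0$. Other vectors are measured in the maximum norm.

**Assumption 1.** The functions $f$ and $d$ are smooth. For all $k\ge0$, $t\in\mathbb R$ and $|x|+|w|\le R$, every partial derivative of order $k$ of $\nabla_{x,w}f$ with respect to $(t,x,w)$ is bounded by $c(R)^{k+1}k!$. Moreover,
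$$\|d\|\triangleq\sup_{k\ge0,\;t\in\mathbb R}\frac{|d^{(k)}(t)|}{\Omega^kk!}<\infty .$$

**Assumption 2.** Everywhere, $|f(t,x,w)|\le M(|x|+|w|)$ and $|\partial f/\partial w|\ge1/M$.

**Assumption 3.** For all $t$, $\;|\partial f/\partial x_i\,(t,0,0)|\le L_i$ and $\partial f/\partial w\,(t,0,0)\in\Sigma$.

Assumption 1 imposes a derivative bound of the type used by Castillo and Garcia (2021) at every order, and it makes $f$ and $d$ real analytic. No exosystem is assumed for $d$. Assumption 2 allows state-dependent gains and non-affine inputs. Assumption 3 concerns only the linearization at the origin.

Let $\mathcal P$ be the set of all $f$ satisfying Assumptions 1–3. It is invariant under time shifts. By the Arzelà–Ascoli theorem, $\mathcal P$ and $\{\|d\|\le1\}$ are compact for locally uniform convergence of all derivatives, which is the topology used below. It is assumed that $M$ and $c$ are large enough for $\mathcal P$ to contain the plants

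$$
f=\theta\sum_{i=1}^nL_ix_i+\beta w,\qquad |\theta|\le1,\quad\beta\in\Sigma. \tag{3}
$$

A plant is called *linear* if $f=a(t)^Tx+b(t)w$. For such a plant, Assumption 3 gives the following bound on the upper right derivative of $|x|$:

$$
D^+|x|\le\lambda|x|+|b(t)w(t)+d(t)|. \tag{4}
$$

**Definition 1.** A *linear controller* is a causal linear map from output signals $y$ to locally integrable controls $u$. It is *periodic and sampled-data* if, in each period, it takes finitely many samples of $y$, updates a finite memory that is initially zero, and applies finitely many values through a zero-order hold. All these operations are linear and are repeated identically in every period.

**Definition 2.** Let $\rho_k$ be the infimum of $\max_{\beta\in\Sigma}|P(\beta)|$ over the real polynomials $P$ of degree at most $k$ with $P(0)=1$. Set

$$
\rho\triangleq\inf_{k\ge1}\rho_k^{1/k}\in[0,1),\qquad h^*\triangleq\frac1\lambda\log\frac1\rho\in(0,\infty]. \tag{5}
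$$

The number $\rho$ is the asymptotic convergence factor of polynomial iterations (Driscoll et al., 1998). For $\Sigma=[\underline b,\bar b]$, Chebyshev's theorem shows that $h^*$ is the right-hand side of (2). For $\Sigma=\{\underline b\le|\beta|\le\bar b\}$, the same theorem in the variable $\beta^2$ gives $\rho^2=(\bar b-\underline b)/(\bar b+\underline b)$. If $\Sigma$ is finite, then $h^*=\infty$.

## 3. A model-free solution to the prediction problem

Suppose that $w$ switches among $N$ values $v_1,\dots,v_N$. While $w=v_j$, differentiation along (1) is the operator

$$
D_j\triangleq\partial_t+\sum_{i<n}x_{i+1}\partial_{x_i}+\big(f(t,x,v_j)+d(t)\big)\partial_{x_n}.
$$

For a word $\mathbf j=j_1\cdots j_k$ of length $|\mathbf j|=k$, define $\eta_{\mathbf j}\triangleq D_{j_1}\cdots D_{j_k}x_1$. Then

$$
\eta_\emptyset=x_1,\qquad \dot\eta_{\mathbf j}=\eta_{j\mathbf j}\quad\text{while }w=v_j. \tag{6}
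$$

The chain of integrators of the usual high-order observer is thus replaced by a tree, whose states do not jump when the control does. These states include every $x_i$ and every $f(t,x,v_j)+d$.

A *schedule* is a piecewise constant choice of the index $j$ on a finite interval. A *query* is a schedule together with a word $\mathbf j$. Its *answer* at time $t$ is the value that $\eta_{\mathbf j}$ would have at the end of the schedule, if the schedule were run from $t$.

**Lemma 1.** *Fix $N$ and $R$. Let $f\in\mathcal P$, $\|d\|\le1$, $|x(t)|\le R$ and $|v_j|\le R$ for all $j$. Uniformly over these data:*

*(i) there is $C$ such that $|\eta_{\mathbf j}(t)|\le C^{|\mathbf j|+1}|\mathbf j|!$ for all words;*

*(ii) for each query and each $\delta>0$, the answer is within $\delta$ of a fixed finite linear combination of the $\eta_{\mathbf j}(t)$.*

*Proof.* See Appendix A. ∎

It remains to observe the $\eta_{\mathbf j}(t)$ with $|\mathbf j|\le r$, for a given $r$. Truncate (6) by setting the derivatives at level $r$ to zero. This gives a known switched linear system $\dot{\tilde\eta}=\Psi_j\tilde\eta$, with output $\Pi\tilde\eta\triangleq\tilde\eta_\emptyset$, for which

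$$
\tilde\eta_{j_1\cdots j_k}=\frac{\partial^k}{\partial s_1\cdots\partial s_k}\,\Pi e^{s_k\Psi_{j_k}}\cdots e^{s_1\Psi_{j_1}}\tilde\eta\,\Big|_{s=0},\qquad k\le r .
$$

Hence every nonzero state produces a nonzero output at the end of some schedule.

Consider a schedule and a finite set of sampling instants. Suppose that some nonzero initial state makes all the samples vanish. Its final state is nonzero, so the schedule can be prolonged until one more sample detects it. This lowers the dimension of the undetected subspace. After finitely many steps, one obtains a schedule, instants $s_l$ and vectors $\Lambda_l$ such that $\tilde\eta(0)=\sum_l\Lambda_l\Pi\tilde\eta(s_l)$ for every initial state.

Now run this schedule on the plant, with all durations multiplied by a small $\sigma>0$. By Lemma 1(i), applied with a slightly larger $R$, the variables $\sigma^{|\mathbf j|}\eta_{\mathbf j}(t+\sigma s)$ solve the truncated system with a forcing term $O(\sigma^{r+1})$. Therefore

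$$
\eta_{\mathbf j}(t)=\sigma^{-|\mathbf j|}\sum_l(\Lambda_l)_{\mathbf j}\,x_1(t+\sigma s_l)+O(\sigma),\qquad|\mathbf j|\le r. \tag{7}
$$

Lemma 1(ii) and the observer (7) together establish the first result.

**Theorem 1.** *Let $N$, $R$, $\delta>0$ and a finite list of queries be given. There exist a schedule of length less than $\delta$, called the probe, finitely many sampling instants in it, and a matrix $\Gamma$, with the following property. Let $f\in\mathcal P$, $\|d\|\le1$, $|x(t)|\le R$ and $|v_j|\le R$. If the probe is run from $t$, then $\Gamma$ times the vector of samples of $y$ differs from the vector of answers by at most $\delta+\|\Gamma\|\,\|\nu\|_\infty$.*

The probe input is linear in $v_1,\dots,v_N$, and the prediction is linear in $y$. The answers, however, are in general nonlinear functions of the $v_j$.

## 4. A linear controller for rejecting the disturbance

The controller has period $\Delta=KH$, made of $K\ge3$ *rounds* of length $H>h$. In each period, $w$ follows a *plan*: a vector of values that are held on consecutive cells of length $T_s$. The plan is interrupted only by one short probe at the start of each round. The probes are used to compute the next plan, and the first plan is zero.

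Three further parameters are used: a tolerance $\epsilon\in(0,1]$, a bound $U>0$, and a time $\tau\in(0,1]$. The ratios $H/\tau>n$ and $\tau/T_s$ are taken to be integers.

For $f\in\mathcal P$ and $q\ge0$, define the rescaled plant

$$
f_q(t,x,w)\triangleq\int_0^1\nabla_{x,w}f(t,\theta qx,\theta qw)\cdot(x,w)\,d\theta .
$$

It equals $f(t,qx,qw)/q$ if $q>0$, and it has the same linearization as $f$. For $Q\ge1$, the set $\mathcal P_Q\triangleq\{f_q:f\in\mathcal P,\ 0\le q\le Q\}$ is compact. Its members satisfy Assumptions 1–3 with $c(R)$ replaced by $Qc(QR)$, so Theorem 1 applies to them. In this section, $\mathcal F$ is a compact subset of $\mathcal P_Q$.

Shift time so that the current period is $[0,\Delta]$. A *situation* is a tuple $p=(f,d,x(0),\mathbf w)$, where $\mathbf w$ is the current plan. Let $\bar x_p$ be the trajectory generated by $\mathbf w$ without probes, and let $z(p)\triangleq\bar x_p(\Delta)$. The size of $p$ is

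$$
J_0(p)\triangleq\max\Big\{\frac{\max_{[0,\Delta]}|\bar x_p|}{\epsilon},\ \frac{|\bar x_p(\Delta)|}{\tau^n},\ \frac{|\mathbf w|}{U}\Big\}. \tag{8}
$$

Let $J(p,\mathbf v)$ be the same expression for a plan $\mathbf v$ and the trajectory that it generates on $[\Delta,2\Delta]$ from $z(p)$. Both functions are continuous, and $J(p,\cdot)$ is convex if the plant is linear. The design is carried out on the compact set

$$
\mathcal S\triangleq\{p:\ f\in\mathcal F,\ \|d\|\le1,\ J_0(p)\le1\}.
$$

### 4.1. What a linear controller can compute

Choose instants $\Delta=s_0<\dots<s_l\le2\Delta$, with $l\ge0$, and let $v=(v_1,\dots,v_l,\phi)$. Start the plant from $z(p)$ at time $\Delta$, and apply $w=v_j$ on $[s_{j-1},s_j)$. A *response* $Y_p(v)$ is either a component of $x(s_l)$ or the number $f(s_l,x(s_l),\phi)+d(s_l)$. Each response is continuous in $(p,v)$ and smooth in $v$. By Assumption 2, it satisfies

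$$
|Y_p(v)|\le C(1+|v|),\qquad p\in\mathcal S. \tag{9}
$$

Define closed subspaces of the continuous real functions on $\mathcal S$ as follows. Let $V_0\triangleq\{0\}$. Let $V_{i+1}$ be the closed linear span of $V_i$ and of all the functions $p\mapsto Y_p(v(p))$, where $Y$ is a response and $v$ belongs to $V_i$. A vector function belongs to $V_i$ if its entries do.

**Lemma 2.** *Let $g$ be a vector function in $V_i$, with $i\le K$, and let $\delta>0$. There exist $\bar\nu>0$ and a causal, linear, sampled-data use of the first $i$ rounds with the following property. For all $p\in\mathcal S$ and $\|\nu\|_\infty\le\bar\nu$, it provides by time $iH-h$ a value $\hat g$ with $|\hat g-g(p)|\le\delta$, and it keeps $|x-\bar x_p|\le\delta$ on $[0,iH]$.*

*Proof.* The case $i=0$ is trivial. Let $g\in V_{i+1}$. Up to an arbitrarily small error, $g$ is a finite linear combination of functions in $V_i$ and of functions $Y_p(v(p))$ with $v\in V_i$. By induction, all these elements of $V_i$ are available by time $iH-h$, and $x(iH)$ is close to $\bar x_p(iH)$, both with any desired accuracy.

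Apply Theorem 1 at time $iH$. The probe values are the entries of $\mathbf w$ and the computed entries $\hat v$. They are uniformly bounded, and they are known $h$ time units before they must reach the plant. Each query consists of the remainder of the current plan, followed by the input $\hat v$ of one response.

The answers are close to $Y_p(v(p))$, by uniform continuity in the initial state and the input. A probe of length $\sigma$ changes the later state by $O(\sigma)$, and it ends before $(i+1)H-h$ if $\sigma<H-h$. It remains to take the tolerances small enough, and then $\bar\nu$ small enough. ∎

The computable functions share a scaling property. For $\kappa\in\mathbb R$, call $p'$ a *$\kappa$-copy* of $p$ if

$$
Y_{p'}(\kappa v)=\kappa Y_p(v)\quad\text{for every response }Y\text{ and every }v. \tag{10}
$$

Call a function $g$ on $\mathcal S$ *homogeneous* if (10) implies $g(p')=\kappa g(p)$. By induction on $i$, every element of $V_i$ is homogeneous.

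Finally, $p$ is *at rest* if $Y_p(0)=0$ for every response. Such a situation is a $0$-copy of itself, so every homogeneous function vanishes at it. It also satisfies $J(p,0)=0$.

### 4.2. A design for the nonlinear plants

Consider first what could be done if $p$ were known. Fix a smooth $\chi$ with $\chi=1$ near $0$ and $\chi=0$ on $[H,\infty)$. Let $x^\circ$ consist of the function

$$
x_1^\circ(\Delta+s)\triangleq\chi(s)\sum_{i=1}^nz_i(p)\frac{s^{i-1}}{(i-1)!}
$$

and its first $n-1$ derivatives. By Assumption 2, the equation $f(t,x^\circ,w^\circ)+d=\dot x_n^\circ$ has a unique solution $w^\circ(t)$. The *ideal plan* $\mathbf w^{\rm id}(p)$ holds, on each cell, the value of $w^\circ$ at the start of that cell.

**Lemma 3.** *The function $\mathbf w^{\rm id}$ is continuous and homogeneous. There is $C_1$, depending only on $H$ and the data of Section 2, with the following property. If $U\ge C_1$ and $C_1\tau\le\epsilon$, then, for any $K$ and $Q$ and all small enough $T_s$, one has $J(p,\mathbf w^{\rm id}(p))\le1/8$ on $\mathcal S$.*

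*Proof.* The input $w^\circ$ is jointly continuous in $(t,f,d,z)$, and these variables range over a compact set. Hence the trajectory generated by $\mathbf w^{\rm id}$ converges to $x^\circ$ as $T_s\to0$, uniformly over the situations. Since $|z|\le\tau^n$,

$$
|x^\circ|\le C\tau^n,\qquad x^\circ(2\Delta)=0,\qquad|w^\circ|\le M\big(|\dot x_n^\circ|+1+M|x^\circ|\big)\le C .
$$

This gives the bound on $J$.

Let $p'$ be a $\kappa$-copy of $p$, so that $z(p')=\kappa z(p)$. Approximating $w^\circ$ by step functions in (10) shows that the input $\kappa w^\circ$ generates the trajectory $\kappa x^\circ$ in the situation $p'$. By uniqueness, $\kappa w^\circ$ is the ideal input for $p'$. ∎

The ideal plan depends nonlinearly on the unknown plant. The next lemma shows that three rounds of linear operations can nevertheless compute it, provided that the plant is not linear.

**Lemma 4.** *Let $\mathcal B\subset\mathcal S$ be compact, and suppose that no situation in $\mathcal B$ is at rest or has a linear plant. Let $D$ be a continuous homogeneous vector function on $\mathcal S$, and let $\delta>0$. Then there exist $E\in V_3$ and $\theta:\mathcal S\to[0,1]$, with $\theta=1$ on $\mathcal B$, such that $|E-\theta D|\le\delta$ on $\mathcal S$.*

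*Proof.* **Step 1: a nonlinear response.** Fix $p\in\mathcal B$. There are a response $Y$ and a vector $\mathbf a$ such that $\mu\mapsto Y_p(\mu\mathbf a)$ is not affine.

Indeed, suppose otherwise. Then every response of $p$ is affine, because it is differentiable at $0$ and affine on each line through $0$. Fix $s\in(\Delta,2\Delta]$. For each grid ending at $s$, the states reachable at time $s$ form an affine subspace. Any two grids have a common refinement, so a subspace of maximal dimension contains all the others.

By Assumption 2, the plant can follow any smooth output path compatible with $z(p)$, and the required input can be approximated by steps. The maximal subspace is therefore dense, and so it equals $\mathbb R^n$. Thus $v\mapsto x(s)$ is affine and onto for some grid. Since $f(s,x(s),\phi)$ is also affine in $v$, the function $f(s,\cdot,\cdot)$ is affine, and hence linear. By analyticity this holds for every $s\in\mathbb R$, which contradicts $p\in\mathcal B$.

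**Step 2: a local approximation.** By (9), the function $\mu\mapsto Y_p(\mu\mathbf a)$ is tempered and is not a polynomial. Its Fourier transform is therefore not supported in $\{0\}$. Hence there is a real Schwartz function $g$ such that

$$
\widehat g\in C_c^\infty(\mathbb R\setminus\{0\}),\qquad\int g(\mu)Y_p(\mu\mathbf a)\,d\mu=1 .
$$

Since $p$ is not at rest, some $e\in V_1$ satisfies $e(p)=1$. The function

$$
m(p')\triangleq\int g(\mu)\,Y_{p'}\big(\mu\,e(p')\,\mathbf a\big)\,d\mu
$$

is continuous and homogeneous, and $m(p)=1$. It follows that $D(p')=m(p')D(p)$ for every copy $p'$ of $p$. The compact set

$$
\mathcal E\triangleq\{p'\in\mathcal S:\ |D(p')-m(p')D(p)|\ge\delta\}
$$

thus contains no copy of $p$.

Let $p'\in\mathcal E$. Then (10) fails for $\kappa=e(p')$, for some response $Y'$ and some $v$. The function

$$
p''\mapsto Y'_{p''}\big(e(p'')v\big)-e(p'')Y'_p(v)
$$

belongs to $V_2$, vanishes at $p$, and does not vanish at $p'$. By compactness, finitely many such functions have no common zero in $\mathcal E$. Collect them in a vector $\ell$, scaled so that $|\ell|>|e|$ on $\mathcal E$. If $\mathcal E$ is empty, take $\ell=0$. The open set $O\triangleq\{|\ell|<|e|\}$ then contains $p$, and

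$$
|D-m\,D(p)|<\delta\quad\text{on }O. \tag{11}
$$

**Step 3: a partition of unity.** Cover $\mathcal B$ by finitely many of these sets $O_i$. Give the index $i$ to the corresponding objects $p_i,Y^i,\mathbf a_i,g_i,e_i,m_i,\ell_i$. Stack all the $e_i$, followed by all the $\ell_i$, into one function $\boldsymbol\ell\in V_2$ with values in $\mathbb R^k$. Its $i$-th entry is $e_i$.

Each $O_i$ is the preimage under $\boldsymbol\ell$ of an open double cone $\mathcal C_i\subset\{\zeta\in\mathbb R^k:\zeta_i\ne0\}$. Regard these cones as open subsets of the real projective space. They cover the compact image of $\mathcal B$. Choose smooth $F_i\ge0$, compactly supported in $\mathcal C_i$, such that $\sum F_i\le1$ everywhere and $\sum F_i=1$ on that image. View $F_i$ as a function on $\mathbb R^k$, with $F_i(0)=0$ and $F_i(\xi\zeta)=F_i(\zeta)$ for $\xi\ne0$. Set

$$
\theta\triangleq\sum_iF_i(\boldsymbol\ell),\qquad E\triangleq\sum_iF_i(\boldsymbol\ell)\,m_i\,D(p_i).
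$$

By (11), $|E-\theta D|\le\delta$.

**Step 4: $E$ belongs to $V_3$.** Define $\widehat G_i(\zeta)\triangleq\widehat g_i(\zeta_i)F_i(\zeta)$. On the support of $F_i$, one has $|\zeta|\le C|\zeta_i|$. Hence $\widehat G_i\in C_c^\infty(\mathbb R^k)$, and it is the Fourier transform of a real Schwartz function $G_i$.

Fix $\zeta\in\mathbb R^k$ and consider two signed measures on $\mathbb R$. The first is the image of $G_i(\boldsymbol\mu)\,d\boldsymbol\mu$ under $\boldsymbol\mu\mapsto\boldsymbol\mu^T\zeta$. The second is the image of $F_i(\zeta)g_i(\mu)\,d\mu$ under $\mu\mapsto\mu\zeta_i$. They coincide, because both have the Fourier transform $\xi\mapsto\widehat g_i(\xi\zeta_i)F_i(\zeta)$. Taking $\zeta=\boldsymbol\ell(p)$ gives, for every $p\in\mathcal S$,

$$
F_i(\boldsymbol\ell(p))\,m_i(p)=\int_{\mathbb R^k}G_i(\boldsymbol\mu)\,Y^i_p\big(\boldsymbol\mu^T\boldsymbol\ell(p)\,\mathbf a_i\big)\,d\boldsymbol\mu. \tag{12}
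$$

For fixed $\boldsymbol\mu$, the function $\boldsymbol\mu^T\boldsymbol\ell$ is in $V_2$, so the integrand is in $V_3$. By (9) and continuity, the integral is a uniform limit on $\mathcal S$ of finite Riemann sums. It therefore belongs to $V_3$. ∎

### 4.3. A design for the linear plants

A linear plant has no nonlinearity that could be used in (12). Its gain is inverted by an iteration instead. Each step takes one round, during which errors may grow by the factor $e^{\lambda H}$.

**Lemma 5.** *Let $\rho e^{\lambda H}<1$. There is $C_2$, depending only on $H$ and the data of Section 2, with the following property. If $U\ge C_2$ and $C_2\tau\le\epsilon$, then there is $K\ge3$, independent of $Q$, such that for all small enough $T_s$ some $\mathbf w^{\rm lin}\in V_K$ satisfies $J(p,\mathbf w^{\rm lin}(p))\le1/8$ for every $p\in\mathcal S$ with a linear plant.*

*Proof.* Choose $\varrho$ with $\rho<\varrho<e^{-\lambda H}$. By (5), there are $k_0$ and a real polynomial $P$ of degree at most $k_0$ with $P(0)=1$ and $\max_\Sigma|P|<\varrho^{k_0}$. Replacing a factor $(1-\alpha\beta)^2+\gamma^2\beta^2$ by $(1-\alpha\beta)^2$ does not increase $|P(\beta)|$ for real $\beta$. One may thus assume that $P(\beta)=\prod_{i<k_0}(1-\alpha_i\beta)$ with real $\alpha_i$. Extend the $\alpha_i$ periodically, and let $K$ be a multiple of $k_0$. Below, $C$ is independent of $\epsilon$, $\tau$, $K$, $T_s$ and $Q$.

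Consider the pure integrator chain, starting from zero, on an interval of length $n\tau$. Let $B_\tau$ map $n$ input values, each held for a time $\tau$, to the final state. This matrix is invertible, because a nonzero function with at most $n-1$ sign changes cannot be orthogonal to all polynomials of degree less than $n$. By time scaling, $\|B_\tau^{-1}\|\le C\tau^{-n}$, and the final state $X$ produced by any bounded input $\omega$ satisfies

$$
|B_\tau^{-1}X|\le C\sup|\omega|. \tag{13}
$$

Let $s_*\triangleq\Delta+n\tau$. For each cell boundary $s\ge s_*$ and each $\xi=(v_1,\dots,v_n,\phi)$, start the plant from $z(p)$ at time $\Delta$. Apply $w=0$ until $s-n\tau$, and then $v_1,\dots,v_n$, each for a time $\tau$. Define

$$
\mathcal R_s(\xi)\triangleq\big(B_\tau^{-1}x(s),\ f(s,x(s),\phi)+d(s)\big),\qquad
\xi_s^{i+1}\triangleq\xi_s^i-\alpha_i\mathcal R_s(\xi_s^i),\quad\xi_s^0\triangleq0 .
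$$

The entries of $\mathcal R_s$ are fixed linear combinations of responses, so $\xi_s^K\in V_K$. The plan $\mathbf w^{\rm lin}$ applies the first $n$ entries of $\xi_{s_*}^K$ on $[\Delta,s_*)$. On each later cell $[s,s+T_s)$, it applies the last entry of $\xi_s^K$.

Now let $f=a(t)^Tx+b(t)w$. It is the linearization of a member of $\mathcal P$, so $|a_i|\le L_i$, $b\in\Sigma$ and $|\dot b|\le c(0)^2$. The values $v_j$ change the state by $O(\tau|\xi|)$. They therefore change the input of the integrator chain by $b(s)v_j+O(\tau|\xi|)$. By (13),

$$
\mathcal R_s(\xi)=\mathcal R_s(0)+A_s\xi,\qquad\|A_s-b(s)I\|\le C\tau .
$$

For small $\tau$, it follows that $\|A_s^{-1}\|\le C$ and $\|P(A_s)\|\le\varrho^{k_0}$. The zero $\xi_s^*$ of $\mathcal R_s$ gives $x(s)=0$, and its last entry is $-d(s)/b(s)$. Moreover,

$$
|\xi_s^K-\xi_s^*|\le\varrho^K|\xi_s^*|\le C\varrho^K|\mathcal R_s(0)|. \tag{14}
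$$

For $s=s_*$, the bounds $|z|\le\tau^n$ and (13) give $|\mathcal R_{s_*}(0)|\le C$. Hence $|w|\le C$ on $[\Delta,s_*)$, $|x|\le C\tau$ on $[\Delta,s_*]$, and $|x(s_*)|\le C\varrho^K$.

For general $s$, (4) gives $|\mathcal R_s(0)|\le C\tau^{-n}e^{\lambda(s-\Delta)}$. By (14), for $t\ge s_*$,

$$
|b(t)w(t)+d(t)|\le C\tau^{-n}\varrho^Ke^{\lambda(t-\Delta)}+CT_s .
$$

A second use of (4) yields, for $s_*\le t\le2\Delta$,

$$
|x(t)|\le C(1+\Delta)e^{\lambda\Delta}\big(\tau^{-n}\varrho^K+T_s\big),\qquad
|w(t)|\le C+C\tau^{-n}\varrho^Ke^{\lambda\Delta}.
$$

The quantity $\varrho^Ke^{\lambda\Delta}=(\varrho e^{\lambda H})^K$ decays exponentially in $K$. The claim follows by taking $K$ large and then $T_s$ small. ∎

### 4.4. The complete controller

The controller does not know whether the plant is linear, so the two designs have to be merged. Let $p^+$ denote the situation at the start of the next period.

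**Lemma 6.** *Suppose that the parameters satisfy Lemma 3. Suppose also that either they satisfy Lemma 5 or $\mathcal F$ has no linear member. Then there exist $\bar\nu>0$ and a causal, linear, sampled-data use of the $K$ rounds such that, for all $p\in\mathcal S$ and $\|\nu\|_\infty\le\bar\nu$,*

$$
\max_{[0,\Delta]}|x|\le2\epsilon,\qquad J_0(p^+)\le\tfrac12 . \tag{15}
$$

*Proof.* If $\mathcal F$ has no linear member, set $\mathbf w^{\rm lin}\triangleq0$. In both cases, $D\triangleq\mathbf w^{\rm id}-\mathbf w^{\rm lin}$ is continuous and homogeneous. Consider the compact set

$$
\mathcal B\triangleq\Big\{p\in\mathcal S:\ \max_{0\le\theta\le1}J\big(p,\mathbf w^{\rm lin}(p)+\theta D(p)\big)\ge\tfrac14\Big\}.
$$

It contains no situation at rest, since both plans and $J$ vanish there. It contains no situation with a linear plant, by Lemmas 3 and 5 and the convexity of $J(p,\cdot)$. Let $E$ and $\theta$ be given by Lemma 4. Then

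$$
J\big(p,\mathbf w^{\rm lin}(p)+\theta(p)D(p)\big)\le\tfrac14\quad\text{for all }p\in\mathcal S .
$$

Outside $\mathcal B$ this holds by definition. On $\mathcal B$ the plan is $\mathbf w^{\rm id}$, and Lemma 3 applies.

The function $\mathbf w^{\rm lin}+E$ belongs to $V_K$ and is within $\delta$ of this plan. Compute it by Lemma 2, and use the result as the next plan. For small $\delta$, (15) follows by uniform continuity. ∎

The main result can now be stated.

**Theorem 2.** *Consider (1) under Assumptions 1–3, and let $h^*$ be given by (5).*

*(i) Let $h<h^*$. For all $R,\epsilon>0$, there exist a linear periodic sampled-data controller and constants $C,\gamma,\bar\nu>0$ such that*

$$
|x(t)|\le Ce^{-\gamma t}\big(|x(0)|+\|d\|\big)+\epsilon\|d\|+C\|\nu\|_\infty,\qquad t\ge0, \tag{16}
$$

*for every $f\in\mathcal P$, $|x(0)|\le R$, $\|d\|\le R$ and $\|\nu\|_\infty\le\bar\nu$. The control and the controller memory obey (16) with $\epsilon$ replaced by $C$.*

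*(ii) Let $h\ge h^*$. Then no linear controller satisfies (16) on $\mathcal P$, for any positive constants. This holds even if $d=\nu=0$ and the full state is measured.*

*Proof.* (i) One may assume that $\epsilon\le1$, and it suffices to prove (16) with $2\epsilon$. Choose $H>h$ with $\rho e^{\lambda H}<1$. Then choose $U$, $\tau$ and $K$ by Lemmas 3 and 5. None of these depends on $Q$.

The first plan is zero. By Assumption 2, the initial situation $p_0$ satisfies $J_0(p_0)\le C_3(|x(0)|+\|d\|)$, with $C_3$ independent of $Q$ and $T_s$. Set $Q\triangleq\max\{1,R,2C_3R\}$ and $\mathcal F\triangleq\mathcal P_Q$. Choose $T_s$ small, and repeat the operations of Lemma 6 in every period. The first probe uses only zero values, so $w=0$ on $[0,H)$, in agreement with $u=0$ for $t<0$.

The controller is linear. Hence, dividing all the closed-loop signals by $q>0$ gives a solution of the closed loop formed by the *same* controller and the plant $f_q$. This operation divides $J_0$ by $q$. Define

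$$
q_k\triangleq\max\big\{2^{-k}J_0(p_0),\ \|d\|,\ \|\nu\|_\infty/\bar\nu\big\}\le Q. \tag{17}
$$

If $q_0=0$, all the signals vanish. Otherwise, suppose that the situation $p_k$ at time $k\Delta$ satisfies $J_0(p_k)\le q_k$, as it does for $k=0$. After division by $q_k$, it lies in $\mathcal S$ and its noise is at most $\bar\nu$. By (15),

$$
|x|\le2\epsilon q_k\ \text{ on }[k\Delta,(k+1)\Delta],\qquad J_0(p_{k+1})\le q_k/2\le q_{k+1}.
$$

Induction gives (16) with $\gamma=(\log2)/\Delta$. In each period, the input values and the memory are fixed linear functions of the plan and the samples, so they are $O(q_k)$.

(ii) Take the plants (3) with $\theta=1$, and let $d=\nu=0$. Choose $x(0)$ with nonnegative entries and $|x(0)|=R$. By the method of steps, the closed loop is defined for every $\beta\in\mathbb R$.

On $[0,h]$, the state does not depend on $\beta$. Suppose that on $[0,kh]$ it is a polynomial in $\beta$ of degree at most $k-1$. By linearity and causality, the same is true of $w$ on $[0,(k+1)h]$. The state on that interval then has degree at most $k$.

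Thus $P_k(\beta)\triangleq\pi^Tx((k+1)h)$ is a polynomial of degree at most $k$. Since $\frac{d}{dt}\pi^Tx=\lambda\pi^Tx+\beta w$, it satisfies $P_k(0)=e^{\lambda(k+1)h}R$. By Definition 2,

$$
\max_{\beta\in\Sigma}|x((k+1)h)|\ge\rho_k\,e^{\lambda(k+1)h}R\ge(\rho e^{\lambda h})^kR\ge R \tag{18}
$$

for every $k\ge1$. This contradicts (16). ∎

Only linear plants were used to obtain (18). Without them, the limit disappears if an arbitrarily small residual error is accepted.

**Theorem 3.** *Let $\mathcal G\subset\mathcal P$ be closed and invariant under time shifts, and suppose that it contains no linear plant. For every $h>0$ and all $R,\epsilon>0$, there exist a linear periodic sampled-data controller and constants $C,\gamma,\bar\nu>0$ such that*

$$
|x(t)|\le Ce^{-\gamma t}+\epsilon,\qquad t\ge0, \tag{19}
$$

*for every $f\in\mathcal G$, $|x(0)|\le R$, $\|d\|\le R$ and $\|\nu\|_\infty\le\bar\nu$. The control and the controller memory are bounded.*

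*Proof.* Assume that $R\ge1\ge\epsilon$, and carry out the design with the tolerance $\epsilon/(2R)$. Take $H=2h$ and $K=3$. Choose $U$ and $\tau$ by Lemma 3, then $Q$ as in the previous proof, and then $T_s$.

The set $\mathcal F\triangleq\{f_q:f\in\mathcal G,\ 1\le q\le Q\}$ is compact and has no linear member, so Lemma 6 applies. Replace (17) by $q_k\triangleq\max\{2^{-k}J_0(p_0),R\}$, which lies in $[1,Q]$. The same induction gives $|x|\le\epsilon q_k/R$ in period $k$, and (19) follows. ∎

**Remark 1.** The controller of Theorem 2(i) needs only finitely many of the bounds in Assumption 1. Relax the constants in (15) to $3\epsilon$ and $3/4$. Suppose that, for every $r$, the relaxed inequalities failed for some rescaled data obeying the bounds up to order $r$. By the Arzelà–Ascoli theorem, a subsequence of these situations would converge to a point of $\mathcal S$, and their finitely many noise samples would converge too. The controller is fixed, so the limit would violate (15). Hence Theorem 2(i) holds for some finite $r$, with $\|d\|$ restricted to $k\le r$.

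This $r$ must tend to infinity as $\epsilon\to0$, because a smooth bump in $d$ moves the state for $h$ time units before any controller can react. That effect is the error term $\mathcal O_r$ of Castillo and Garcia (2021).

## 5. Comparisons

A continuous-time LTI predictor followed by a state-feedback gain is a time-invariant controller, whatever the order of its observer. Such controllers have a finite delay limit even when the gain is known, in which case $h^*=\infty$.

**Lemma 7.** *Fix $\beta\ne0$. Suppose that, for every plant (3) with this gain, one linear time-invariant controller makes the map from $d$ to $x$, with zero initial state, bounded on $L^2(0,\infty)$. Then*

$$
\sum_{i=1}^n\frac{L_i\,h^{n-i+1}}{(n-i+2)!}\le2. \tag{20}
$$

*Proof.* See Appendix B. ∎

For an interval of gains, (2) can also be written as $\bar b/\underline b<\coth^2(\lambda h/2)$. This is the optimal gain margin that the formula of Khargonekar and Tannenbaum (1985) gives for the single known plant $e^{-sh}/(s-\lambda)$. Theorem 2 attains the same margin for the whole class $\mathcal P$, while making the disturbance gain arbitrarily small.

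### 5.1. Numerical examples

The example of Castillo and Garcia (2021) is $\ddot y=-9y+3\dot y+u(t-h)+d(t)$, with a sinusoidal disturbance. Suppose now that the dynamics are unknown, apart from Assumptions 1–3 with $L_1=9$ and $L_2=3$. Then $\lambda=(3+\sqrt{45})/2\approx4.854$. By (20), no time-invariant linear controller handles $h\ge0.76$, even with a known gain. Table 1 gives the exact limits for general linear controllers.

| Gain set $\Sigma$ | $\rho$ | $h^*$ |
|---|---|---|
| $\{1\}$ or $\{-1,1\}$ | $0$ | $\infty$ |
| $[0.99,\,1.01]$ | $0.0050$ | $1.09$ |
| $[0.9,\,1.1]$ | $0.0501$ | $0.617$ |
| $[-1.1,-0.9]\cup[0.9,\,1.1]$ | $0.316$ | $0.237$ |
| $[0.5,\,2]$ | $0.333$ | $0.226$ |

*Table 1. Values of (5) for $L_1=9$ and $L_2=3$.*

Theorem 3 is illustrated by the inverted pendulums

$$
\ddot y=a\sin y+\beta u(t-h)+d(t),\qquad1\le a\le2,\quad1\le|\beta|\le10 .
$$

For every delay, one linear controller achieves (19) for all of them. If $\sin y$ is replaced by $y$, then (18) shows that no linear controller achieves (19) with $\epsilon<R$ once $h\ge0.071$.

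## 6. Conclusions

High-order observers can predict the state of (1) without a model, once their chain of integrators is replaced by a tree. Under Assumptions 1–3, this yields a necessary and sufficient delay condition for semiglobal exponential stabilization, with an arbitrarily small disturbance gain, by linear control. The condition $\rho e^{\lambda h}<1$ compares the growth of the linearized plant during one delay with the progress that one step can make in inverting its gain. The nonlinear terms do not lower the limit.

The theorems describe what is achievable and do not provide a tuning method. The observer orders, the probe amplitudes and the admissible noise level come from compactness arguments, and they may be impractical. Unknown delays, zero dynamics, several inputs and superlinear growth are not covered.

## Appendix A. Proof of Lemma 1

(i) This is the classical majorant estimate. Since $f(t,0,0)=0$, the pure time derivatives of $f$ are integrals of time derivatives of $\nabla_{x,w}f$ along a segment. Hence there are constants $A$ and $a$ such that, on the given bounded set, all derivatives of order $k$ of $x_1$ and of the coefficients of the $D_j$ are bounded by $Aa^kk!$.

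Each $\eta_{\mathbf j}$ is a polynomial in these derivatives, with nonnegative coefficients. It is therefore bounded by the value at $0$ that results when $x_1$ and all the coefficients are replaced by $\psi=A/(1-a\zeta)$, where $\zeta$ is the sum of the $n+1$ variables. For $|\mathbf j|=k$, that value is

$$
\Big((n+1)\psi\frac{d}{d\zeta}\Big)^k\psi\,\Big|_{\zeta=0}=A\big((n+1)Aa\big)^k(2k-1)!!\le A\big(2(n+1)Aa\big)^kk! .
$$

(ii) By Assumption 2, all the trajectories generated by the schedule stay in a fixed ball. Let $C$ be the constant of (i) for that ball. Divide the schedule into steps of length at most $1/(2C)$, with a constant index on each. For a step $[t',t'+s]$ with index $j$, and for $|\mathbf j|=k$, Taylor's formula and (6) give

$$
\Big|\eta_{\mathbf j}(t'+s)-\sum_{i=0}^r\frac{s^i}{i!}\,\eta_{j^i\mathbf j}(t')\Big|
\le\frac{s^{r+1}}{(r+1)!}\,C^{k+r+2}(k+r+1)!
\le\frac{C^{k+1}(k+r+1)^k}{2^{r+1}} .
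$$

The bound tends to zero as $r\to\infty$. Thus any finite linear combination of the $\eta_{\mathbf j}$ at the end of a step can be uniformly approximated by a finite linear combination at its start. Applying this backwards over the finitely many steps proves (ii). ∎

## Appendix B. Proof of Lemma 7

The proof follows the conformal-mapping method of Khargonekar and Tannenbaum (1985). Let $W_\theta\in H^\infty$ be the closed-loop transfer function from $d$ to $\sum_iL_ix_i$. The term $\theta\sum_iL_ix_i$ enters in the same way as $d$, so $W_\theta=W_0(1+\theta W_\theta)$. Equivalently, $(1-\theta W_0)(1+\theta W_\theta)=1$ for all $|\theta|\le1$. The spectrum of $W_0$ in the algebra $H^\infty$ therefore avoids the real points of modulus at least one.

Outside those points, $\varphi(z)\triangleq z/(1+\sqrt{1-z^2})$ is holomorphic and has modulus less than one. Hence $\|\varphi(W_0)\|_\infty\le1$.

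By causality, restriction to $L^2(0,h)$ is a contractive algebra homomorphism. Since $w=0$ on $[0,h)$, it maps $W_0$ to the Volterra convolution operator $\mathcal T$ with the nonnegative kernel $\sum_iL_it^{n-i}/(n-i)!$. It follows that $\|\varphi(\mathcal T)\|\le1$.

The spectrum of $\mathcal T$ is $\{0\}$, so $\varphi(\mathcal T)$ is given by the Taylor series $\varphi(z)=z/2+z^3/8+\cdots$, whose coefficients are nonnegative. Testing on the constant function $1$ gives

$$
h\ge\langle\varphi(\mathcal T)1,1\rangle\ge\tfrac12\langle\mathcal T1,1\rangle=\frac12\sum_{i=1}^n\frac{L_i\,h^{n-i+2}}{(n-i+2)!},
$$

which is (20). ∎

## References

Bhan, L., Qin, P., Krstic, M., Shi, Y. (2024). Neural operators for predictor feedback control of nonlinear delay systems. arXiv:2411.18964.

Castillo, A., Garcia, P. (2021). Predicting the future state of disturbed LTI systems: A solution based on high-order observers. *Automatica*.

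Driscoll, T. A., Toh, K.-C., Trefethen, L. N. (1998). From potential theory to matrix iterations in six steps. *SIAM Review*, 40.

Fliess, M. (1981). Fonctionnelles causales non linéaires et indéterminées non commutatives. *Bulletin de la Société Mathématique de France*, 109.

Freidovich, L. B., Khalil, H. K. (2008). Performance recovery of feedback-linearization-based designs. *IEEE Transactions on Automatic Control*, 53.

Furtat, I., Fridman, E., Fradkov, A. (2018). Disturbance compensation with finite spectrum assignment for plants with input delay. *IEEE Transactions on Automatic Control*, 63.

Han, J. (2009). From PID to active disturbance rejection control. *IEEE Transactions on Industrial Electronics*, 56.

Karafyllis, I., Krstic, M. (2011). Predictor-based output feedback for nonlinear delay systems. arXiv:1108.4499.

Khargonekar, P. P., Tannenbaum, A. (1985). Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty. *IEEE Transactions on Automatic Control*, 30.

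Léchappé, V., Moulay, E., Plestan, F., Glumineau, A., Chriette, A. (2015). New predictive scheme for the control of LTI systems with input delay and unknown disturbances. *Automatica*, 52.

Leshno, M., Lin, V. Y., Pinkus, A., Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6.

Miller, D. E. (2003). A new approach to model reference adaptive control. *IEEE Transactions on Automatic Control*, 48.

Ran, M., Wang, Q., Dong, C., Xie, L. (2020). Active disturbance rejection control for uncertain time-delay nonlinear systems. *Automatica*, 112.

Sanz, R., García, P., Albertos, P. (2016). Enhanced disturbance rejection for a predictor-based control of LTI systems with input delay. *Automatica*, 72.

Sanz, R., García, P., Fridman, E., Albertos, P. (2020). Robust predictive extended state observer for a class of nonlinear systems with time-varying input delay. *International Journal of Control*, 93.

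Sussmann, H. J. (1979). Single-input observability of continuous-time systems. *Mathematical Systems Theory*, 12.

Xia, Y., Shi, P., Liu, G. P., Rees, D., Han, J. (2007). Active disturbance rejection control for uncertain multivariable systems with time-delay. *IET Control Theory and Applications*, 1.

Zhao, Z., Wang, J., Lan, W. (2026). Data-driven safe output regulation of strict-feedback linear systems with input delay. arXiv:2601.14089.
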